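# Graph Neural Networks on Random Features: A Tight Trade-off between Depth and Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) can learn the communities of a large graph even when the node features are pure noise. What it learns must then be stored in its trained parameters. We determine how many bits this takes on the sparse two-class block model with $n$ nodes, average degree $d$ and label correlation $\lambda$, where $d\lambda^2>1$. At every fixed depth $L$, beating random guessing by a small constant margin takes $n(d\lambda^2)^{-L}$ bits, up to a factor polynomial in $L$. The lower bound holds for every architecture, width, feature distribution and training procedure, even one that sees the whole graph and all labels. A linear classifier on non-backtracking propagation attains it. Generalized PageRank does not: on Gaussian features, every nonnegative weight sequence needs $n\exp(-O(L^{1/3}))$ bits.

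## 1 Introduction

Many large graphs have no node attributes, and a common remedy is to feed a GNN random features. Chen et al. [1] did so on the Friendster network with their scalable model GBP. As the feature dimension grew from 10 to 100, its F1-score rose from 7.5 to 79.7. With Personalized PageRank weights, the score never exceeded 7.3.

This success calls for an explanation. In a symmetric block model, a bounded-radius neighborhood with random features is asymptotically independent of its center's label. The features can only act as addresses for information that training has written into the parameters. Scalability therefore depends on how large the model must be, and on how much of that size depth can replace.

Existing theory falls into three groups.

1. Expressiveness results show what GNNs with random features can represent [2, 3], or bound depth and width on worst-case graphs [4].
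2. Analyses of local inference identify $d\lambda^2$ as the rate at which depth amplifies *independent* side information [5, 6, 7].
3. Clustering oracles trade memory against query time [9, 10], with near-optimality known for a restricted class of methods [10].

None of these covers trained parameters, which may depend on the entire graph and all its labels. Each feature is read by about $d^L$ nodes, so the usual concentration and union bound argument reaches only about $n/d^L$ bits.

**Contributions.** We prove that the right size is $n(d\lambda^2)^{-L}$, up to $\mathrm{poly}(L)$. The main result is the lower bound, which treats a depth-$L$ GNN as an arbitrary function of a node's neighborhood. It shows that bits optimized for the instance are worth no more than randomly revealed labels, up to that polynomial factor. We give a matching algorithm that needs labels on only a $(d\lambda^2)^{-L}$ fraction of the nodes. We also prove that the propagation rule of [1] misses the bound by a factor exponential in $L$.

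## 2 Theoretical analysis of existing methods

The labels $\sigma_v\in\{\pm1\}$, $v\in[n]$, are independent and uniform. Given the labels, each pair $uv$ is an edge of $G$ independently with probability $\frac dn(1+\lambda\sigma_u\sigma_v)$. We assume
$$|\lambda|<1,\qquad \gamma:=d\lambda^2>1 .$$
Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices. The rows $\mathbf X_v$ of the feature matrix are i.i.d. and independent of $(G,\sigma)$.

A *depth-$L$ model with $S$ bits* is a family $(g_\theta)_{\theta\in\{0,1\}^S}$ of measurable, isomorphism-invariant maps from rooted radius-$L$ balls with features to $[-1,1]$. *Training* is any rule that selects $\theta^*$ from $(G,\sigma,\mathbf X)$. Node $v$ outputs the value $\hat\sigma_v$ of $g_{\theta^*}$ on its ball. The *advantage* is
$$\mathrm{adv}=\mathbb E\Big[\frac1n\sum_v\sigma_v\hat\sigma_v\Big],$$
and randomized rounding turns it into accuracy $(1+\mathrm{adv})/2$.

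The model and the feature distribution may depend on $n$. All limits take $n\to\infty$ with $L\ge1$ fixed. Constants $c,C>0$ depend only on $d$, $\lambda$ and any displayed subscripts. Logarithms are natural.

**Generalized PageRank** models [1] apply a classifier to the rows of
$$\mathbf P=\sum_{\ell=0}^Lw_\ell\,(\mathbf D^{r-1}\mathbf A\mathbf D^{-r})^\ell\,\mathbf X ,$$
computed on the graph with self-loops added. Here $r\in[0,1]$ and $w_\ell\ge0$, and we normalize $\sum_\ell w_\ell=1$. Personalized PageRank with teleport probability $\alpha$ has $w_0\ge\alpha$.

**Theorem 1.** *Let the features be standard Gaussian vectors of any dimension. Let $\theta$ select $r$, the weights, and an arbitrary measurable classifier. If $S\le sn$ and $\limsup\mathrm{adv}\ge a>0$, then $s\ge\exp(-C_aL^{1/3})$. If always $w_0\ge\alpha$, then also $s\ge c_a\alpha^2$.*

The cause is that random walks linger on dangling paths, an effect studied by Piau [21]. A small set of nearby nodes then contributes noise that does not average out.

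*Table 1: Bits per node needed for a small constant advantage.*

| Model | $S/n$ | Result |
|---|---|---|
| Personalized PageRank, Gaussian features | $\Omega(\alpha^2)$ | Theorem 1 |
| Generalized PageRank, Gaussian features | $\ge\exp(-O(L^{1/3}))$ | Theorem 1 |
| Non-backtracking propagation | $O(L\gamma^{-L})$ | Theorem 2 |
| Every depth-$L$ model | $\Omega(L^{-5}\gamma^{-L})$ | Theorem 3 |

**Other related work.** Non-backtracking walks were proposed for sparse clustering in [11] and used in GNNs in [12]. Baranwal [8] studies the value of depth on either side of the threshold $\gamma=1$. Our lower bound builds on four known ideas:

- counting graphs by local types [13, 14, 15];
- the dynamic cavity method [16];
- strong data processing for interactive protocols [17];
- regular approximation of hypergraphs [18, 19], which we prove in the form we need by energy increments, as in [20].

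## 3 Optimal Propagation of Random Features

### 3.1 The Non-backtracking Propagation Algorithm

Let $\mathbf B$ be the symmetric matrix that counts non-backtracking walks of length $L$. Algorithm 1 keeps the decoupled design of [1] but propagates with $\mathbf B$. Each feature row is either a uniformly random one-hot vector in $\mathbb R^F$, as in [1], or a sample from $N(0,\mathbf I/F)$.

> **Algorithm 1: Non-backtracking propagation**
>
> **Input:** graph $G$, depth $L$, features $\mathbf X$, scale $b_0>0$, and the vector $\sigma^{\rm tr}$ of training labels (zero on unlabeled nodes).
>
> 1. Set $\mathbf T^{(0)}=\mathbf X$, $\mathbf T^{(1)}=\mathbf A\mathbf X$ and $\mathbf T^{(2)}=\mathbf A\mathbf T^{(1)}-\mathbf D\mathbf X$.
> 2. For $2\le\ell<L$, set $\mathbf T^{(\ell+1)}=\mathbf A\mathbf T^{(\ell)}-(\mathbf D-\mathbf I)\mathbf T^{(\ell-1)}$.
> 3. Set $\mathbf P=\mathbf T^{(L)}=\mathbf B\mathbf X$, and train $\beta=\mathbf P^\top\sigma^{\rm tr}$.
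> 4. Output $\hat\sigma_v=\mathbf P_v\beta/b_0$, clipped to $[-1,1]$.

### 3.2 Analysis

All proofs are in the appendix. We start with the accuracy of Algorithm 1.

**Theorem 2.** *Let $\varphi,\kappa\in(0,1]$ and $F=\lceil\varphi n\rceil$, and label each node independently with probability $\kappa$. For a suitable $b_0$ that does not depend on $n$,*
$$\liminf\mathrm{adv}\ \ge\ c\Big(1+\frac1{\varphi\gamma^L}+\frac{L+1/\varphi}{\kappa\gamma^{2L}}\Big)^{-1}.$$
*For $\varphi=\kappa=\gamma^{-L}$, an advantage of at least $a_0(d,\lambda)>0$ is attained with $\beta$ stored in $CL\gamma^{-L}n$ bits.*

The training nodes account for at most $\kappa$ of this advantage.

For the lower bound, we first remove the unlimited width. A *protocol with advice $Z$* runs in rounds, where $Z$ is a finite-valued random variable known to all nodes. In each round, every node sends one symbol along each of its edges, from a finite alphabet that does not depend on $n$. The symbol may depend on $Z$, the sender's name, the history of that edge, and the multiset of edge histories at the sender. A node's output depends on $Z$, its name and its final multiset of histories.

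**Lemma 1.** *For every $\eta>0$, a trained depth-$L$ model with $S\le n$ bits can be replaced by an $L$-round protocol with $I(Z;G,\sigma)\le S\log2$, changing the advantage by at most $\eta+o(1)$.*

Next we show that a node's neighbors act almost independently despite the advice. Fix a $T$-round protocol. Order the edges at each node uniformly at random, independently of everything else, and call them *ports*.

- A port at $v$ leading to $u$ has *type* $(\sigma,\tau,x,y)$. Here $\sigma=\sigma_v$ and $\tau=\sigma_u$, and $x^t,y^t$ are the symbols received and sent by $v$ in round $t$. Its *history* is $h^t=(x^{\le t},y^{\le t})$.
- The *star* of $v$ consists of its name, its label, its degree $D$ and its ordered port types.
- $\Theta$ consists of $Z$ and the number of ports of each type.

Given $\Theta$, let $\mu$ be the conditional law of the star of a uniform node, and let $\nu$ be the empirical distribution of port types.

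The *ideal star* $\tilde\mu$ has a uniform name and label, and $D\sim\mathrm{Poisson}(d)$. Its neighbor labels $\tau_i$ are independent with law $(1+\lambda\sigma\tau_i)/2$. The center follows the protocol. In round $t$, neighbor $i$ independently draws $x_i^t$ from $\nu(x^t\mid\tau_i,h_i^{t-1})$, defined arbitrarily on null histories.

**Lemma 2.** *If $I(Z;G,\sigma)\le sn$, then $\mathbb E\,\mathrm{KL}(\mu\|\tilde\mu)\le2(T+1)s+o(1)$.*

This error does not grow with the size of the receptive field. In an ideal star, a neighbor can tell the center about the center's label only through its own label. The next lemma is a stable form of the resulting loss.

**Lemma 3.** *Let $P,Q$ be laws of $(\sigma,\tau,x)$ on a finite set, with $Q=(1+\lambda\sigma\tau)f(\sigma)g(\tau,x)$ for some $f,g\ge0$. For $0<\delta\le1/4$,*
$$\sqrt{I_P(\sigma;x)}\le|\lambda|\sqrt{I_P(\tau;x)}+2\sqrt{2\delta}+2\sqrt{5\log(1/\delta)\,\mathrm{KL}(P\|Q)} .$$

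Thus an edge multiplies information by about $\lambda^2$, while a node pools it from about $d$ edges.

**Lemma 4.** *Let $0<s\le1/4$. Every $L$-round protocol with $I(Z;G,\sigma)\le sn$ satisfies*
$$\limsup\mathrm{adv}^2\le CL^3\gamma^L\,s\log^2(1/s).\tag{1}$$

The constant in (1) does not depend on the alphabet, so Lemma 1 gives our main result.

**Theorem 3.** *Inequality (1) holds for every depth-$L$ model with at most $sn$ bits, for every feature distribution and training rule. Let $s_L(a)$ be the infimum of the $s$ for which such models achieve $\liminf\mathrm{adv}\ge a$. Then for $0<a\le a_0$ and all $L\ge1$,*
$$c_a\,L^{-5}(d\lambda^2)^{-L}\ \le\ s_L(a)\ \le\ C\,L\,(d\lambda^2)^{-L}.$$

## 4 The Friendster Experiment Revisited

We ran no new experiments. Friendster is not a two-class block model, so the comparison with [1] is qualitative. In our setting, random features provide storage, and the guarantee of Theorem 2 improves with $F$ although every feature is noise. Chen et al. attributed the failure of Personalized PageRank to the weight it puts on a node's own feature. Theorem 1 confirms this mechanism for Gaussian features. It also shows that moving all weight to the last step, which worked for them, is still asymptotically far from optimal.

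## 5 Conclusion

The optimal model size falls at rate $d\lambda^2$ per layer, and no nonlinearity, width or training rule improves this rate. Our bounds differ by a factor $O(L^6)$. Lemma 1 uses a regularity argument and gives no practical rate of convergence in $n$. Depth growing with $n$, more than two classes, and signed weights in Theorem 1 remain open.

## Broader Impact

This work is theoretical. It shows that accurate models on featureless graphs must retain information about the particular graph, which is relevant when they are trained on private networks.

## A Proofs

We use four standard facts. Let $\mathcal T$ be the Poisson($d$) Galton–Watson tree with root $o$ and generations $\mathcal T_j$. The root has a uniform label, and each child keeps its parent's label with probability $(1+\lambda)/2$.

**Fact 1** [22, 23]. At each fixed radius, the empirical distribution of labeled balls of $G$ converges in probability to that of $\mathcal T$. This remains true with additional i.i.d. finite marks. Numbers of walks of fixed length from a node have all moments bounded in $n$. The variables $W_j=|\mathcal T_j|/d^j$ converge almost surely to a limit that is positive on survival. Moreover $\sup_j\mathbb Ee^{cW_j}<\infty$, because $j$ iterations of $u\mapsto d(e^u-1)$ starting from $cd^{-j}$ stay below 1.

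**Fact 2** [24]. Let $f_i\ge0$ be functions of independent variables, each variable entering at most $K$ of them. Then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^K)^{1/K}$.

**Fact 3** [25]. Let $\xi_i$ be jointly Gaussian vectors, each standard, with joint covariance at most $\Lambda\mathbf I$. Then $\mathbb E\prod_if_i(\xi_i)\le\prod_i(\mathbb Ef_i(\xi_i)^\Lambda)^{1/\Lambda}$ for all measurable $f_i\ge0$.

**Fact 4.** If $t>0$ and $2^S$ variables satisfy $\mathbb Ee^{t\xi_\theta}\le M$, then $\mathbb E\max_\theta\xi_\theta\le(S\log2+\log M)/t$.

### A.1 Proof of Theorem 1

Here $\mathbf A$, $\mathbf D$ and the degree vector $\mathbf d=(d_v)$ include self-loops, and constants may depend on $\eta=a/8$. Fix $\theta$ and put $\mathbf M=\sum_\ell w_\ell(\mathbf D^{-1}\mathbf A)^\ell$. Given $G$, the columns of $\mathbf D^{-r}\mathbf P$ are independent Gaussians with the entrywise nonnegative covariance $\mathbf K=\mathbf M\mathbf D^{-2r}\mathbf M^\top$.

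*Row sums.* Since $\mathbf M^\top\mathbf d=\mathbf d$, with high probability
$$\mathbf 1^\top\mathbf K\mathbf 1\le\|\mathbf M^\top\mathbf 1\|^2\le\|\mathbf d\|^2\le Cn .$$
So all but $\eta n$ rows of $\mathbf K$ have sum at most $C$.

*Diagonal.* For any node set $U$, Cauchy–Schwarz gives
$$\mathbf K_{oo}\ge(\mathbf M\mathbf 1_U)_o^2\Big/\sum_{v\in U}d_v^2 .\tag{2}$$
Let $k=\lceil L^{1/3}\rceil$ and $m=C_1k$ for a large integer $C_1$. Take $U$ to be the ball of radius $m+k$. On $\mathcal T$, the following hold together with probability at least $1-\eta/2$.

- Either $\mathcal T_m$ is empty, or the subtree of some node in $\mathcal T_m$ is a path with $k$ edges. Indeed, by Fact 1 a nonempty $\mathcal T_m$ is unlikely to have fewer than $d^{m/2}$ nodes, and each node has such a subtree independently with probability at least $e^{-2dk}$.
- The sum $\sum_{v\in U}d_v^2$, and the product of degrees along each root path in $U$, are at most $e^{Ck}$. Apply Markov's inequality to the first sum and to the sum of these products.

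If $\mathcal T_m$ is empty, the random walk from $o$ never leaves $U$. Otherwise it goes straight to the far end of the dangling path with probability at least $e^{-Ck}$. From the far half of that path, it has constant probability of staying on the path for $k^2$ steps and ending in the far half. Repeating this $k$ times, it stays in $U$ for $L$ steps with probability at least $e^{-Ck}$.

By (2) and Fact 1, with high probability all but $\eta n$ nodes have $\mathbf K_{vv}\ge e^{-Ck}$, for all $\theta$ at once. If $w_0\ge\alpha$, the choice $U=\{v\}$ gives $\mathbf K_{vv}\ge c\alpha^2$ instead.

*Concentration.* On the nodes that satisfy both bounds, the correlation matrix has row sums, and hence norm, at most $\Lambda$. Here $\Lambda=e^{Ck}$, or $\Lambda=C/\alpha^2$ in the second case. Let $\xi_\theta$ be the sum of $\sigma_v(\hat\sigma_v-\mathbb E_{\mathbf X}\hat\sigma_v)$ over these nodes, for fixed $\theta$. Fact 3 and Hoeffding's lemma give $\mathbb E_{\mathbf X}e^{t\xi_\theta}\le e^{\Lambda nt^2/2}$. By Fact 4, $\mathbb E_{\mathbf X}\max_\theta\xi_\theta\le n\sqrt{2\Lambda s}$.

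The mean $\mathbb E_{\mathbf X}\hat\sigma_v$ is a function of $\theta$ and the unlabeled radius-$(L+1)$ ball. On $\mathcal T$, that ball is independent of $\sigma_o$. Hence Fact 1 gives $\sup_\theta|n^{-1}\sum_v\sigma_v\mathbb E_{\mathbf X}\hat\sigma_v|\to0$ in probability. Altogether $a\le\sqrt{2\Lambda s}+4\eta$, which proves both claims. ∎

### A.2 Proof of Theorem 2

*The limit.* Put $b=\mathbf B\sigma^{\rm tr}$. Then $\mathbf P_o\beta=\sum_v\mathbf B_{ov}z_v$, where
$$z_v=\mathbf X_v\beta=\sum_w\langle\mathbf X_v,\mathbf X_w\rangle b_w .$$
By Fact 1, the empirical law of the $b_w$ converges, with its second moment, to the symmetric law of $b_o$ on $\mathcal T$.

For $v$ in a fixed ball, the differences $z_v-b_v$ converge jointly to i.i.d. centered variables of variance $\mathbb Eb_o^2/\varphi$, independent of the neighborhood. For one-hot features, each is a sum of $b_w$ over the Poisson($1/\varphi$) random nodes that share $v$'s coordinate. For Gaussian features, condition on the rows inside the ball, whose Gram matrix tends to the identity; the sum over the other rows is then Gaussian.

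So the score converges in law to
$$Y=\sum_uN(u)\sigma^{\rm tr}_u+\text{noise},$$
where $N(u)$ counts the nodes of $\mathcal T_L$ at distance $L$ from $u$. The noise is conditionally centered and has variance $d^L\mathbb Eb_o^2/\varphi$.

*Moments.* A rooted tree with $k$ edges has $d^k$ expected embeddings in $\mathcal T$. Counting pairs by their common ancestor gives
$$\mathbb E\sum_{u,u'\in\mathcal T_m}\lambda^{\mathrm{dist}(u,u')}=\sum_{i=0}^md^{m+i}\lambda^{2i}\le Cd^m\gamma^m.\tag{3}$$
In particular, $\mathbb Eb_o^2\le\kappa d^L+C\kappa^2d^L\gamma^L$.

Only nodes $u\in\mathcal T_{2j}$ with $j\le L$ have $N(u)\ne0$. Such a node and a node that it counts span a rooted tree with $L+j$ edges. Therefore
$$\mathbb E\sigma_oY=\kappa\sum_{j=0}^Ld^{L+j}\lambda^{2j}\ge\kappa d^L\gamma^L .$$

To bound $\mathbb EY^2$, pin the root paths of $u,u'\in\mathcal T_{2j}$. By the Poisson property, the rest of the tree consists of independent copies of $\mathcal T$, one attached at each pinned node. The count $N(u)$ involves only descendants of the depth-$j$ ancestor of $u$, so its conditional $L^2$ norm is at most $Cd^{L-j}$.

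By (3), $\sum_{u\in\mathcal T_{2j}}N(u)\sigma_u$ then has $L^2$ norm at most $Cd^L\gamma^j$. Also $\mathbb E\sum_uN(u)^2\le CLd^{2L}$. Hence
$$\mathbb EY^2\le Cd^{2L}\big(\kappa^2\gamma^{2L}+\kappa L+(\kappa+\kappa^2\gamma^L)/\varphi\big).$$

Take $b_0=\mathbb EY^2/\mathbb E\sigma_oY$. Clipping does not increase squared error, so in the limit
$$1-2\,\mathbb E\sigma_o\hat\sigma_o\le\mathbb E(Y/b_0-\sigma_o)^2=1-(\mathbb E\sigma_oY)^2/\mathbb EY^2 .$$
This is the first claim.

*Storage.* Let $\varphi=\kappa=\gamma^{-L}$. The advantage is then bounded below uniformly in $L$, and $b_0\ge1$. Let $C'$ be a large constant.

For one-hot features, $\beta$ is integral, and we clip its entries to $\pm\lceil e^{C'L}\rceil$. In the limit $\mathbb E\sum_{v\in\mathcal T_L}z_v^2\le e^{CL}$, so this affects an arbitrarily small fraction of outputs.

For Gaussian features, with high probability $\|\beta\|^2\le Fe^{CL}$, $\|\mathbf X\|\le3\sqrt{n/F}$ and $\|\mathbf B\mathbf 1\|\le Cd^L\sqrt n$. Rounding $\beta$ to multiples of $e^{-C'L}$ changes the scores by at most $Cd^Le^{-C'L}$ on average.

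In both cases $e^{O(LF)}$ possible vectors suffice. ∎

### A.3 Proof of Lemma 1

The plan is to express the outputs through nearly independent tags on small sets of nodes, and to store each tag at one node of its set. Write $\xi_A=(\xi_c)_{c\in A}$.

**Lemma 5.** *For all $k,R\ge1$, $\rho>0$ and nonincreasing $\delta:\mathbb N\to(0,1)$, there is a $q_0$ with the following property. Let $\xi_1,\dots,\xi_k$ be independent. For each nonempty $A\subseteq[k]$, let $g_A(\xi_A)$ take at most $R$ values. Then there are tags $\zeta_A\in[q_A]$, each a function of $\xi_A$ and its own independent coins, with $q:=\max_Aq_A\le q_0$, such that for every $A$:*

*(i) $g_A$ equals a fixed function of $(\zeta_B)_{B\subseteq A}$ with probability at least $1-\rho$;*

*(ii) for all $j\in[q_A]$ and all $[0,1]$-valued functions $f_c$,*
$$\Big|\mathbb E\Big[\big(1_{\zeta_A=j}-1/q_A\big)\prod_{c\in A}f_c(\xi_{A\setminus c})\Big]\Big|\le\delta(q).$$

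*Proof.* We prove this for every family of sets closed under taking nonempty subsets, by induction on its size. Take a maximal set $A$ and put $q_A=\lceil4R/\rho\rceil$. Let $Q(m)\ge q_A$ bound the alphabets that the induction hypothesis gives for the other sets, with parameters $R2^m$, $\rho/(2k)$ and $\delta(\max\{\cdot,q_A\})$.

A *step* refines a finite σ-algebra by adding, for each $c\in A$, one event determined by $\xi_{A\setminus c}$. Write $p_a^{\mathcal B}=\Pr(g_A=a\mid\mathcal B)$. The energy $\mathbb E\sum_a(p_a^{\mathcal B})^2$ lies in $[0,1]$. Refining $\mathcal B$ to $\mathcal B'$ raises it by $\mathbb E\sum_a(p_a^{\mathcal B'}-p_a^{\mathcal B})^2$.

Start from the trivial σ-algebra. Given $\mathcal B$ built in $m$ steps, keep refining while some step gains more than $\delta(Q(m))^2/R$, and call the result $\mathcal B'$. If the total gain exceeds $\rho^2/(16R^3)$, replace $\mathcal B$ by $\mathcal B'$ and repeat. The process stops with $m$ bounded in terms of the parameters alone.

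Split $[0,1]$ into consecutive intervals of lengths $p_a^{\mathcal B'}$. Draw $u$ uniformly from the interval indexed by $g_A$, and put $\zeta_A=\lceil q_Au\rceil$. Given $\mathcal B'$, the variable $u$ is uniform on $[0,1]$.

For (ii), it suffices to treat indicator functions $f_c$. They define one further step $\mathcal B''$. The law of $\zeta_A$ given $\xi_A$ depends only on $g_A$ and the atom of $\mathcal B'$. So the left side of (ii) is at most
$$\mathbb E\sum_a|p_a^{\mathcal B''}-p_a^{\mathcal B'}|\le\delta(Q(m)).$$

For (i), append to each $g_{A\setminus c}$ its $m$ indicator bits used in $\mathcal B$, and apply the induction hypothesis. (If $|A|=1$, then $\mathcal B$ is trivial.) This gives $q\le Q(m)$, as (ii) requires. The smaller tags identify the atom of $\mathcal B$ except with probability $\rho/2$. Now guess $g_A$ by locating $\zeta_A/q_A$ among the intervals of lengths $p_a^{\mathcal B}$. Comparing the interval endpoints, the additional error probability is at most
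$$R\Big(\mathbb E\sum_a|p_a^{\mathcal B'}-p_a^{\mathcal B}|+1/q_A\Big)\le\rho/2.\qquad∎$$

We now prove Lemma 1 with $5\eta$ in place of $\eta$. Round all outputs to multiples of $\eta$.

*Colors and cells.* Color the nodes independently and uniformly from $[k]$. Call a node *tame* if its radius-$3L$ ball is a tree with at most $\Lambda$ nodes, all of different colors. For large constants $\Lambda$ and $k$, the expected fraction of other nodes is at most $\eta+o(1)$.

A *cell* is a nonempty subset of the radius-$L$ ball of a tame node. Its *owner* is its node of highest color. All cells containing a given node lie in the radius-$3L$ ball of one tame node. So there are at most $K=2^\Lambda$ of them, and their color sets are distinct.

Fix $\theta$. Let $g_A$ list the rounded values of $g_\theta$ on all rooted trees of depth at most $L$ with node set $A$. Apply Lemma 5 with $\delta(q)=\rho/(Kq^K)$, for a small $\rho$ chosen below. Condition on $(G,\sigma)$ and the colors. Give each cell with color set $A$ the tag $\zeta_A$ of its features, using fresh coins.

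*Making the tags uniform.* Let $\zeta^v$ list the tags of the cells owned by $v$. Let $\xi^{<v}$ list the features of the other nodes in those cells. Consider $\mathbb E[f(\xi^{<v})1_{\zeta^v=a}]$ for a pattern $a$ and a function $0\le f\le1$.

Replace the tag indicators by the corresponding constants $1/q_A$, one at a time, from the largest cell to the smallest. When a cell is treated, every other remaining factor misses one of its nodes. By (ii), each replacement therefore costs at most $\delta(q)$. Summing over patterns, the law of $\zeta^v$ given $\xi^{<v}$ has expected total variation distance at most $Kq^K\delta(q)=\rho$ from uniform.

By maximal coupling, modify $\zeta^v$ so that it is exactly uniform given $\xi^{<v}$ and changes with probability at most $\rho$. Reveal features and coins in order of increasing color. Each modified list is then uniform given the entire past, so these lists are independent.

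Define a mark $z_v^\theta\in\prod_A[q_A]$ by storing each modified tag under its color set and filling the unused entries uniformly. The pairs (color, mark) are i.i.d., with a law that does not depend on $(G,\sigma)$.

*Decoding.* From the colors and marks in its radius-$L$ ball, a tame node recovers its rounded output by (i). It can fail only if (i) fails or some list in its ball was modified. This event has probability at most $(\Lambda+1)\rho$.

The features and coins of any one node enter the lists of at most $\Lambda$ owners, and so enter at most $\Lambda^2$ failure events. Let $E_\theta$ count the failure events, and put $t=2/\eta$. For small enough $\rho$, Fact 2 gives
$$\mathbb Ee^{tE_\theta}\le\big(1+(\Lambda+1)\rho e^{t\Lambda^2}\big)^{n/\Lambda^2}\le2^n .$$
Carry out the construction for every $\theta$. Since $S\le n$, Fact 4 gives $\mathbb E\max_\theta E_\theta\le\eta n$.

*The protocol.* Let $Z=(\theta^*,\text{colors},z^{\theta^*})$. Nodes gather their marked balls in $L$ rounds, replacing any message that describes more than $\Lambda$ nodes by a blank, and then decode. The alphabet is finite and independent of $n$. The advantage changes by at most $5\eta+o(1)$.

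Finally, let $\pi_\theta$ be the law of $(\text{colors},z^\theta)$. Then $\Pr(Z=(\theta,w)\mid G,\sigma)\le\pi_\theta(w)$. Comparing with the reference law $2^{-S}\pi_\theta(w)$ gives $I(Z;G,\sigma)\le S\log2$. ∎

### A.4 Proof of Lemma 2

Condition on $\Theta$, which fixes $\bar d=2|E|/n$. Extend $\nu$ to stars with a marked port by $\nu(\text{star},i)=\mu(\text{star})/\bar d$. The symbols $\bar{\mathbb E},\bar H,\bar I$ denote $\bar d$ times expectation, entropy and mutual information under $\nu$; they are zero if $\bar d=0$. The law of the marked type is invariant under the *reversal* $(\sigma,\tau,x,y)\mapsto(\tau,\sigma,y,x)$.

Let $V^t=(v,D,(h_i^t)_{i\le D})$ be the center's view. Under $\nu$, any conditioning on $V^t$ includes the marked index. Write $\mathrm{TC}$ for the divergence of a joint law from the product of its marginals.

Suppose that under a reference law $\mu'$, port variables $\xi_1,\dots,\xi_D$ are independent given a variable $U$ that includes $D$. Suppose also that $\xi_i$ has conditional law $k(\cdot\mid u_i)$, where $u_i$ is a function of $(U,i)$. The chain rule gives
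$$\mathbb E_\mu\mathrm{TC}(\xi_{1..D}\mid U)+\bar I(\xi;U\mid u)+\bar{\mathbb E}\,\mathrm{KL}\big(\nu(\xi\mid u)\,\|\,k(\cdot\mid u)\big)\le\mathrm{KL}(\mu\|\mu').\tag{4}$$
Indeed, the left side is exactly the conditional divergence of $\xi_{1..D}$ given $U$.

Put $p^t=(\sigma,\tau,h^{t-1})$. Define $\mu_1$ like $\tilde\mu$, but with the kernels $\nu(x^t\mid p^t)$, which may also use the center's label. Let $\epsilon_1=\mathrm{KL}(\mu\|\mu_1)$.

*Counting.* Let $\Omega$ be the labeled graph with its port orders, and let $N_\alpha$ count the ports of type $\alpha$. There are boundedly many types, so
$$H(\Omega\mid\Theta)\ge H(\Omega)-sn-O(\log n).$$
Given all stars, $\Omega$ is determined by a matching of each port to a port of the reversed type. There are at most $\prod_\alpha\sqrt{N_\alpha!}$ such matchings. Let $N_{ab}$ count the ports with $(\sigma,\tau)=(a,b)$. Subadditivity of entropy and Stirling's formula give
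$$H(\Omega\mid\Theta)\le\mathbb E\Big[nH_\mu(\text{star}\mid v)-\frac n2\bar H(x,y\mid\sigma,\tau)+\frac12\sum_{a,b}N_{ab}\log\frac{N_{ab}}e\Big]+O(\log n).$$

Let $\mu_0$ be the ideal law of $(\sigma,D,\tau_{1..D})$. The definition of $\mu_1$ and reversal symmetry give, respectively,
$$H_\mu(\text{star}\mid v)=-\mathbb E_\mu\log\mu_0+\sum_t\bar H(x^t\mid p^t)-\epsilon_1,$$
$$\bar H(x,y\mid\sigma,\tau)=\sum_t\big[2\bar H(x^t\mid p^t)-\bar I(x^t;y^t\mid p^t)\big].$$
The message entropies cancel, leaving
$$\mathbb E\Big[\epsilon_1-\frac12\sum_t\bar I(x^t;y^t\mid p^t)\Big]\le s+o(1)+\frac1n\mathbb E\Big[\log\frac{\Pr(\Omega)}{\prod_v\mu_0(\text{star}_v)}+\frac12\sum_{a,b}N_{ab}\log\frac{N_{ab}}e\Big].\tag{5}$$

Write $d_{uv}=d(1+\lambda\sigma_u\sigma_v)$. The ratio in (5) equals
$$e^{dn}\prod_{uv\notin E}\Big(1-\frac{d_{uv}}n\Big)\prod_{uv\in E}\frac4{nd_{uv}} .$$
Also, $N_{ab}/n\to d(1+\lambda ab)/4$ in $L^2$. So the last term of (5) tends to $d-d/2-d/2=0$.

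*Absorbing the correlation term.* Apply (4) to $\mu_1$ with $U=(\sigma,\tau_{1..D},V^{t-1})$ and $\xi_i=x_i^t$. By the chain rule, the left sides of (4), summed over $t$, are still at most $\epsilon_1$. The sent symbol $y^t$ is a function of $V^{t-1}$. Hence $\sum_t\bar I(x^t;y^t\mid p^t)\le\epsilon_1$, and (5) yields
$$\mathbb E\epsilon_1\le2s+o(1).$$

*Removing the center's label.* Under $\mu_1$, given $(\sigma,V^{t-1})$, the $\tau_i$ are independent with laws that depend only on $(\sigma,h_i^{t-1})$. So (4) gives $\bar I(\tau;y^t\mid\sigma,h^{t-1})\le\epsilon_1$. By reversal,
$$\mathrm{KL}(\mu\|\tilde\mu)=\epsilon_1+\sum_t\bar I(\sigma;x^t\mid\tau,h^{t-1})\le(T+1)\epsilon_1.\qquad∎$$

### A.5 Proof of Lemma 3

*Contraction under $Q$.* Under $Q$, the variables $x,\tau,\sigma$ form a Markov chain. We may assume $f>0$, since otherwise $I_Q(\sigma;x)=0$. Feed the channel $\tau\to\sigma$ an input with $\Pr(\tau=1)=u$, and let $w(u)=\Pr(\sigma=1)$.

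Let $a^2$ and $b^2$ be the products of the diagonal and off-diagonal entries of the resulting joint law. Then $a/b=(1+\lambda)/(1-\lambda)$. By Cauchy–Schwarz, the correlation has absolute value at most $|a^2-b^2|/(a+b)^2=|\lambda|$. Equivalently, $(w')^2u(1-u)\le\lambda^2w(1-w)$. This says that $\lambda^2H(u)-H(w(u))$ is concave, where $H$ is binary entropy. Jensen's inequality gives
$$I_Q(\sigma;x)\le\lambda^2I_Q(\tau;x).$$

*Stability.* It remains to show, for either bit, that
$$\big|\sqrt{I_P}-\sqrt{I_Q}\big|\le\sqrt{2\delta}+\sqrt{5\log(1/\delta)}\,\big\|\sqrt P-\sqrt Q\big\|_2 ,\tag{6}$$
because $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$. Marginalize to that bit and $x$. For $p\in[\delta,1-\delta]$, with $\mathrm{kl}$ the binary divergence, put
$$F_p(P)=\sum_xP(x)\,\mathrm{kl}\big(P(+\mid x)\,\|\,p\big)=I_P+\mathrm{kl}\big(P(+)\,\|\,p\big).$$

Regard the square root of one summand as a function of $\sqrt{P(+,x)}$ and $\sqrt{P(-,x)}$. In polar coordinates, its squared gradient is
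$$\mathrm{kl}(u\|p)+\frac{u(1-u)\ell^2}{\mathrm{kl}(u\|p)},\qquad u=P(+\mid x),\quad\ell=\operatorname{logit}u-\operatorname{logit}p .$$
The first term is at most $\log(1/\delta)$. For the second, write $\mathrm{kl}(u\|p)=\int_0^\ell t\,v(t)\,dt$, where $v(t)$ is the Bernoulli variance at log-odds $\operatorname{logit}p+t$. There are two cases.

- If $v(\ell)\le v(0)$, unimodality of $v$ gives $\mathrm{kl}(u\|p)\ge v(\ell)\ell^2/2$.
- Otherwise $|\ell|\le2\log(1/\delta)$. Since $|(\log v)'|\le1$, we get $\mathrm{kl}(u\|p)\ge v(\ell)(|\ell|-1+e^{-|\ell|})\ge v(\ell)\ell^2/(2+|\ell|)$.

So the squared gradient is at most $5\log(1/\delta)$. By Minkowski's inequality, $\sqrt{F_p}$ is $\sqrt{5\log(1/\delta)}$-Lipschitz in $\sqrt P$. Take $p$ to be $Q(+)$ clipped to $[\delta,1-\delta]$. Then $F_p(Q)\le I_Q+2\delta$ and $I_P\le F_p(P)$. This gives one direction of (6), and the other is symmetric. ∎

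### A.6 Proof of Lemma 4

The advice may concentrate on edges that many nodes can reach. We therefore weight each edge by the number of paths that continue from it.

*Weights.* Put $\Delta=C_0\log(1/s)$ for a large constant $C_0$. Precede the protocol by $L$ extra rounds, which its rules ignore. Starting from $x^0=y^0=1$, in round $j\le L$ each node sends on port $i$ the number
$$y_i^j=\min\Big\{\Delta,\ \frac1d\sum_{k\ne i}x_k^{j-1}\Big\}.$$
These numbers take finitely many values. We use the notation of A.4 with $T=2L$, and put $\epsilon=\mathrm{KL}(\mu\|\tilde\mu)$. By Lemma 2, $\mathbb E\epsilon\le6Ls+o(1)$.

For $j<L$, call a star *$j$-heavy* if $\sum_ix_i^j>d\Delta$. Let $R_j=\mathbb E_\mu[\sum_ix_i^j;\ j\text{-heavy}]$. On $\mathcal T$ we have $\sum_ix_i^j\le dW_{j+1}$. By Fact 1,
$$\mathbb ER_j\le Ce^{-c\Delta}+o(1)\le s+o(1).$$

Let $\bar I^\omega$ denote conditional mutual information in which each value of the conditioning variable is weighted by $\omega$. Below, $\omega\in[0,\Delta]$ is always a function of the conditioned port history. For $0\le j\le L$, define the information sent and received by
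$$A_j=\sum_{t=L+1}^{2L-j}\bar I^{\,x^j}(\sigma;y^t\mid h^{t-1}),\qquad B_j=\sum_{t=L+1}^{2L-j}\bar I^{\,y^j}(\sigma;x^t\mid h^{t-1}).$$
Note that $B_L=0$.

*Information at a node.* Conditionally on a value of $V^{t-1}$, let
$$\iota^t=I_\mu(\sigma;x^t_{1..D}),\qquad\iota_i^t=I_\mu(\sigma;x_i^t),\qquad\chi^t=\mathbb E_\mu\mathrm{TC}(x_{1..D}^t\mid\sigma).$$
Subadditivity of entropy gives $\iota^t\le\sum_i\iota_i^t+\chi^t$.

Apply (4) to $\tilde\mu$ with $U=(\sigma,V^{t-1})$ and $\xi_i=x_i^t$. This gives $\mathbb E_\mu\chi^t\le\epsilon$ and $\bar I(x^t;V^{t-1}\mid\sigma,h^{t-1})\le\epsilon$. By the chain rule, for $U'=h^{t-1}$ or $U'=(h^{t-1},y^t)$,
$$\mathbb E_\mu\sum_i\omega_i\iota_i^t\le\bar I^\omega(\sigma,V^{t-1};x^t\mid U')\le\bar I^\omega(\sigma;x^t\mid U')+\Delta\epsilon .\tag{7}$$
When $\omega=1$, the error term is just $\epsilon$.

Let $J_t=\log2-H_\mu(\sigma\mid V^t)$. Then $J_0\le\epsilon$, and
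$$J_t-J_{t-1}=\mathbb E_\mu\iota^t\le\bar I(\sigma;x^t\mid h^{t-1})+2\epsilon .$$
The history $h^L$ depends only on an unlabeled neighborhood, so $\mathbb E\bar I(\sigma;h^L)\to0$ by Fact 1. Therefore
$$\mathbb EJ_L\le CL^2s+o(1),\qquad J_{2L}\le J_L+B_0+2L\epsilon .\tag{8}$$

*Crossing an edge.* Apply (4) to $\tilde\mu$ with the same $U$ and with $\xi_i=(\tau_i,x_i^t)$. Let $P_h$ be the law of $(\sigma,\tau,x^t)$ under $\nu$ given $h^{t-1}=h$. Let $Q_h=\nu(\sigma\mid h)\,k(\tau,x^t\mid\sigma,h)$, with $k$ the kernel in (4). Then $\bar{\mathbb E}\,\mathrm{KL}(P_h\|Q_h)\le\epsilon$.

Up to a factor that depends on $(\sigma,h)$, this kernel is
$$(1+\lambda\sigma\tau)\prod_{t'\le t}\nu(x^{t'}\mid\tau,h^{t'-1}).$$
So Lemma 3 applies, with $\delta=s$. Square it using $(a+b)^2\le(1+1/L)a^2+(L+1)b^2$, multiply by $y^j$, and sum over histories and rounds. Reversal identifies the main term as $A_j$:
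$$B_j\le(1+1/L)\lambda^2A_j+CL^2\Delta^2(\bar d\,s+\epsilon).\tag{9}$$

*Crossing a node.* Let $j<L$, $\omega=x^j$ and $m=2L-j-1$. The pair $(h^m,y^{m+1})$ is a function of $V^m$, so
$$\bar I^\omega(\sigma;h^m,y^{m+1}\mid h^L)\le\bar I^\omega(\sigma;V^m\mid h^L).$$
Expand the left side in the order $y^{L+1},x^{L+1},y^{L+2},\dots$, and the right side round by round:
$$A_j+\sum_{t=L+1}^m\bar I^\omega(\sigma;x^t\mid h^{t-1},y^t)\le\bar I^\omega(\sigma;V^L\mid h^L)+\sum_{t=L+1}^m\mathbb E_\mu\sum_i\omega_i\iota^t .$$
The first term on the right is at most $d\Delta J_L+R_j$, as one sees by separating the heavy stars. By (7),
$$A_j\le d\Delta J_L+R_j+L\Delta\epsilon+\sum_{t=L+1}^m\mathbb E_\mu\sum_i\omega_i(\iota^t-\iota_i^t).$$

Heaviness is determined by $V^L$, and $\sum_{t>L}\mathbb E_\mu[\iota^t\mid V^L]\le\log2$. So heavy stars contribute at most $R_j$ to the last sum. On the other stars, the cap in $y^{j+1}$ is inactive, and
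$$\sum_i\omega_i(\iota^t-\iota_i^t)\le\sum_k\iota_k^t\sum_{i\ne k}\omega_i+d\Delta\chi^t=d\sum_ky_k^{j+1}\iota_k^t+d\Delta\chi^t .$$
The right side is nonnegative on every star, so we may average it over all stars. Applying (7) with weight $y^{j+1}$ gives
$$A_j\le dB_{j+1}+d\Delta J_L+2R_j+CL\Delta\epsilon .\tag{10}$$

*Iteration.* Combine (8)–(10) and average over $\Theta$:
$$\mathbb EB_j\le(1+1/L)\,\gamma\,\mathbb EB_{j+1}+CL^3\Delta^2s+o(1).$$
Since $B_L=0$ and $\gamma>1$, we get $\mathbb EB_0\le CL^3\Delta^2\gamma^Ls+o(1)$. By (8), the same bound holds for $\mathbb EJ_{2L}$. Given $\Theta$, the output is a function of $V^{2L}$. Pinsker's and Jensen's inequalities therefore give $\mathrm{adv}^2\le2\,\mathbb EJ_{2L}$. ∎

### A.7 Proof of Theorem 3

Apply Lemma 1 and then Lemma 4, and let $\eta\to0$. This proves (1) for every depth-$L$ model.

Suppose that $\liminf\mathrm{adv}\ge a$ and $s\le1/4$. Since $s\log^2(1/s)\le C\sqrt s$, inequality (1) first gives $\log(1/s)\le C_aL$. Substituting this back into (1) gives $s\ge c_aL^{-5}\gamma^{-L}$. For $s>1/4$ the same bound is trivial. The upper bound on $s_L(a)$ is Theorem 2. ∎
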